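# PSPACE-Hardness of Exactly Optimal Sensing in Opportunistic Channel Access: Sensing $k$ Identical Channels to Use One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user has $N$ independent channels that follow the same positively correlated two-state Markov chain. In each slot it senses $k$ of them without error and earns one unit per good channel, up to $m$ units. The myopic policy is known to be optimal for $m=k$. For $m<k$, the literature offers sufficient conditions and counterexamples.

We show that the case $m=1$ is intractable when $k$, the transition probabilities, the discount factor and the initial beliefs are part of the input. Deciding whether an exactly optimal first action senses a given channel is PSPACE-complete over a finite horizon given in unary, and PSPACE-hard over an infinite discounted horizon. This reduction uses exponentially small parameters, including the discount factor. With one fixed channel model, any fixed discount factor and two slots, finding an optimal action is still NP-hard.

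We also treat stationary initial beliefs, for every $m\le k$. If $N\ge kT$, where $T$ is the horizon, one explicit inequality is necessary and sufficient for myopic optimality. Its limiting form decides whether the infinite horizon loss of the myopic policy vanishes as $N\to\infty$.

**Index Terms:** Opportunistic spectrum access, POMDP, restless bandits, myopic policy, computational complexity.

## I. Introduction

The control problem in this paper involves $N$ independent copies of a two-state Markov chain with transition probabilities $p_{ij}$. A user observes $k$ of the chains in each slot. Its reward is the number found in state 1, capped at $m\le k$. The other chains keep evolving unobserved, which makes this a partially observed restless bandit [7]. In opportunistic spectrum access the chains are channels, state 1 means good, and $k$ and $m$ are the limits on sensing and transmission. Following Liu, Liu and Ahmad [1], we call this the $(k,m)$ model. We assume positive correlation, $p_{11}>p_{01}$, throughout.

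Earlier work centers on the myopic policy, which senses the $k$ channels most likely to be good. Its round-robin structure was described in [2]. It was proved optimal for the $(1,1)$ model in [3] and for the $(k,k)$ model in [4]. For $m<k$ it can fail [1], [5]. Sufficient conditions for its optimality were given in [1], [6]. Those of [1] are
$$\beta\le \underline{\mathcal R}/\overline{\mathcal R}\quad\text{(finite horizon)},\qquad \frac{\delta}{1-\delta}<\underline{\mathcal R}/\overline{\mathcal R}\quad\text{(infinite horizon)}. \tag{1}$$
Here $\beta$ is the discount factor, $\delta=p_{11}-p_{01}$, and
$$\underline{\mathcal R}=\Pr[\mathrm{Bin}(k-1,p_{11})<m],\qquad \overline{\mathcal R}=\Pr[\mathrm{Bin}(k-1,p_{01})<m].$$
Later work is surveyed in [8]. These results leave two questions. Does some other simple policy solve the $(k,m)$ model? And where exactly does the myopic policy stop being optimal?

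Known hardness theorems do not answer the first question. General POMDPs and general restless bandits are PSPACE-hard [9], [10], and restless bandits with a non-additive reward inherit this hardness [11]. Those reductions are free to design the state spaces and transitions. Here all arms share one two-state chain, and the reward is prescribed. For non-identical two-state arms with additive reward, approximation algorithms are known [12].

Our main contribution is a negative answer to the first question. Unless P = PSPACE, no policy computable in polynomial time is exactly optimal on all instances of the $(k,1)$ model. We also answer the second question for a stationary start with many channels. Table I lists the results.

**Table I. Summary of results ($p_{11}>p_{01}$)**

| Initial beliefs | Setting | Result |
|---|---|---|
| In $[p_{01},p_{11}]$, part of the input | $m=1$; $k,\beta,p_{01},p_{11}$ part of the input | Exact optimization is PSPACE-complete (unary finite horizon) and PSPACE-hard (discounted) |
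| In $[p_{01},p_{11}]$, part of the input | $m=1$, $T=2$, $p_{01}=\frac14$, $p_{11}=\frac{11}{12}$, $\beta$ fixed; $k$ part of the input | Exact optimization is NP-hard |
| Stationary | $1\le m\le k$, $N\ge kT$ | The myopic policy is optimal if and only if (11) holds at $h=T-2$ |

The hardness proof stores a game position in beliefs that lie slightly above the stationary value. At certain random times an optimal user must split these channels into two groups of nearly equal weight. The split is the user's move, and its timing acts as the opponent's move.

Several ingredients are standard: quantified Boolean formulas [13], digit encodings in subset sum [14], moment matching by shifting the constant term of a polynomial (as in [15]), and information relaxation [17]. Reductions from Partition have also been used for other probing problems, for example in [16].

Section II gives the model and preliminaries. Section III proves the hardness results, and Section IV treats the stationary start. Sections V and VI discuss the results and conclude. The lemmas are proved in the Appendix.

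## II. Problem Formulation and Preliminaries

### A. Problem formulation

Assume $0<p_{01}<p_{11}<1$ and write
$$\delta=p_{11}-p_{01},\qquad \omega_0=\frac{p_{01}}{1-\delta},\qquad u=1-\omega_0,\qquad \rho=p_{11}-\omega_0=\delta u .$$
The *belief* of a channel is its conditional probability of being good. A sensed channel has next belief $p_{11}$ or $p_{01}$, according to whether it was good or bad. An unsensed belief $\omega$ becomes $\tau(\omega)=\omega_0+\delta(\omega-\omega_0)$.

Let the *count* $G_t$ be the number of good channels among the $k$ sensed in slot $t$. The three objectives of [1] are to maximize

- **(P1)** $\mathbb E\sum_{t=1}^T\beta^{t-1}\min(G_t,m)$, with $0<\beta\le1$;
- **(P2)** the same sum with $T=\infty$ and $\beta<1$;
- **(P3)** the long-run average of $\mathbb E\min(G_t,m)$.

### B. Dynamic programming representation

A channel of belief $\omega_0$ is *fresh*. A channel of belief $\omega_0+ua$ with $a>0$ is a *token* of *mass* $a$. A channel just found good has mass $\delta$, and $\tau$ multiplies mass by $\delta$.

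The *token problem* has an unlimited supply of fresh channels. Its state is a multiset $z$ of masses. An action *uses* a subset $U\subseteq z$ with $|U|\le k$, senses $k-|U|$ fresh channels, and *rests* the tokens in $z\setminus U$. If the count is $G$, the next state consists of $G$ tokens of mass $\delta$ and the rested tokens, with their masses multiplied by $\delta$.

**Lemma 1.** The optimal value of (P1) is at most that of the token problem started from the same tokens. If all initial beliefs are at least $\omega_0$ and at least $kT$ of them equal $\omega_0$, then each first action has the same value in both problems.

### C. Properties of the two-slot loss for $m=1$

For $m=1$ we may minimize the discounted number of slots with count zero. Under action $U$ the count is zero with probability $u^kA(U)$, where
$$A(U)=\prod_{a\in U}(1-a).$$
We drop the constant $u^k$ and call $A(U)\le 1$ the loss of the slot. Let $L_t(z)$ be the optimal loss from slot $t$ onward. Let $Q_t(z,U)$ be the loss of taking $U$ and then continuing optimally.

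Call the channel model *balanced* if $\delta^2u=(1-\delta)^2$. Then $\varepsilon:=2\delta-1$ is positive and $\omega_0=\varepsilon/\delta^2$.

If every token were used in the next slot, its loss would be $(1-\delta)^G\prod_{a\in z\setminus U}(1-\delta a)$. In a balanced model, a sensed channel of mass $a\ge0$ contributes to $\mathbb E(1-\delta)^G$ the factor
$$1-\delta(\omega_0+ua)=\frac{1-\delta}{\delta}\bigl(1-(1-\delta)a\bigr).$$
The two-slot loss would therefore be
$$F(z,U)=A(U)+\frac{B(U)}{\varepsilon},\qquad B(U)=\Theta\prod_{a\in U}\bigl(1-(1-\delta)a\bigr)\prod_{a\in z\setminus U}(1-\delta a), \tag{2}$$
where $\Theta=\varepsilon\beta\bigl((1-\delta)/\delta\bigr)^k$.

Let $A_{-a}$ and $B_{-a}$ omit the factor of token $a$. By (2), using this token instead of resting it changes $F$ by
$$a\,(B_{-a}-A_{-a}). \tag{3}$$
When $A$ and $B$ nearly agree, second-order terms decide which small tokens are used.

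**Lemma 2 (Bisection).** In a balanced model, divide the tokens into *big tokens* and *coins*, the coins having total mass $M\le1$. Fix which big tokens are used. Let $A_0,B_0$ be the values of $A,B$ with the coins omitted, and suppose $B_0=(1-\theta)A_0$ with $|\theta|\le1$. If $\Delta$ is the used coin mass minus the rested coin mass, then
$$\frac{F}{A_0}=\text{const}+\frac\delta4\Bigl(\Delta-\frac\theta\delta\Bigr)^2+O\Bigl(|\theta|M^2+\frac{M^3}{\varepsilon}\Bigr).$$
The first term does not depend on the split of the coins, and the implied constant is absolute.

## III. General Initial Beliefs, $m=1$

### A. Hardness of optimal sensing

**Theorem 1.** Let $m=1$. The input consists of $k$ and of rational numbers in binary: $\beta$, $0<p_{01}<p_{11}<1$, and $N$ initial beliefs in $[p_{01},p_{11}]$. Deciding whether some optimal first action senses channel 1 is PSPACE-complete for (P1) with $T$ in unary, and PSPACE-hard for (P2). Computing the exact optimal value of (P1) is PSPACE-hard under Turing reductions.

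We reduce from the game
$$\forall y_1\exists x_1\cdots\forall y_n\exists x_n\ \varphi .$$
Here $\varphi$ is a 3-CNF formula with at most $n$ clauses that does not involve $y_1$, and exactly one value of $x_1$ wins for the existential player.

Finding that value is PSPACE-hard. Given any quantified formula $\Psi$ [13], put $(x_1\wedge\Psi)\vee(\neg x_1\wedge\neg\Psi)$ in prenex 3-CNF form and add dummy variables. Padding also lets us assume that $n$ is large. Set
$$D=3n+3,\qquad d=120D,\qquad \nu=8^{-D}.$$

The proof uses two lemmas. The first turns the game into a sequence of splitting problems. Two lists of $d$ numbers are *twins* if their elementary symmetric functions of orders $1,\dots,d-1$ agree. The *imbalance* $I$ of a split of weighted coins is the used weight minus the rested weight.

**Lemma 3 (Coin game).** There are $O(n^2)$ coins with weights in $[1,2^{O(n^3)}]$, computable to any number of bits in polynomial time, with the following properties.

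1. Each variable $\xi$ has two *bundles* $S_\xi^0,S_\xi^1$ of $d$ coins each. The two bundles of an existential variable are twins.
2. For each round $j\le n+1$ and each assignment to the variables of earlier rounds, there is a *position*. It consists of $S_\xi^b$ for each variable assigned the value $b$, both bundles of each unassigned variable, and other coins that depend only on $j$. The position of round 1 contains all coins.
3. Let $1\le t\le D$, and let $I^*$ be within 1% of $2^t\nu$. The splits of a position that minimize $(I-I^*)^2$ are as follows, and every other split exceeds the minimum by at least $\nu^2$.
   - In round $j\le n$ there are two. Their rested sets are the next positions with $y_j=\mathbf 1\{t>3j\}$ and with $x_j=0$ or $x_j=1$.
   - In round $n+1$, if $t=D$ and $\varphi$ is satisfied, they are certain *check splits*. Otherwise the minimizer is the *exit split*, which uses all bundles and rests a fixed set of coins.
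4. The imbalances of the exit and check splits depend only on $y_1,\dots,y_n$.

We now define the instance. Let
$$\varepsilon=2^{-n^4},\quad \lambda=\varepsilon^{2D},\quad \theta=\lambda\nu,\quad X=50Dn^4,\quad k=3X,\quad T=9D,\quad J=240D^2 .$$
Take the balanced model with $\delta=(1+\varepsilon)/2$, so that $3\varepsilon\le\omega_0\le4\varepsilon$ and $\frac12\le p_{11}\le\frac12+O(\varepsilon)$. The initial channels are

- $X$ big tokens of mass $\delta$;
- one coin of mass $\lambda w$ for each weight $w$ in Lemma 3;
- $kT$ fresh channels.

Tokens created later by good observations are also called big. Define the rational number $\beta$ by
$$\Theta\Bigl(\frac{1-\delta+\delta^2}{1-\delta}\Bigr)^X=1-\theta. \tag{4}$$
Thus $B_0=(1-\theta)A_0$ when there are exactly $X$ big tokens, all of mass $\delta$ and all used. For the rest of this subsection $A_0=(1-\delta)^X$.

As $n\to\infty$, we have $A_0\sim2^{-X}$ and $\beta\sim\varepsilon^{-1}(2/3)^X$. Since $(8/9)^X\le\varepsilon^{8.4D}$,
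$$2^{-X}\le\beta\le2^{-X/2},\qquad \beta^2\le A_0\lambda^4. \tag{5}$$
We write $\varepsilon^{o(1)}$ for any factor between $2^{-O(n^3\log n)}$ and $2^{O(n^3\log n)}$. Up to slot $D$, each coin mass and the total coin mass $M$ are of the form $\lambda\varepsilon^{o(1)}$.

A state is *tame* if it has at most $X+J$ big tokens. It is a *request* if it has exactly $X$ big tokens, all of mass $\delta$. It is a *pass* if it has exactly $X+1$ big tokens, all of mass $\delta$.

**Lemma 4 (Optimal actions).** Let $z$ be a tame state in a slot $t\le D$ that contains a coin. For every action $U$,
$$0\le Q_t(z,U)-F(z,U)\le2\beta^2. \tag{6}$$
In addition:

(a) At a request, an action that rests a big token exceeds $\min F$ by at least $A_0/10$. For the other actions,
$$F=\text{const}+\mu_t\,(I-\nu\delta^{-t})^2\pm A_0\lambda^3\varepsilon^{-1+o(1)},\qquad \mu_t=\tfrac14A_0\lambda^2\delta^{2t-1}. \tag{7}$$

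(b) At any other state, an optimal action uses all coins or rests all coins.

(c) At a pass, an optimal action uses all big tokens and rests all coins.

(d) If an optimal action rests a coin, then $z$ has at least $X-2J$ tokens of mass $\delta$.

The errors in (6) and (7) are much smaller than $\mu_t\nu^2=A_0\lambda^2\varepsilon^{o(1)}$. So at a request whose coins form a position, every optimal action is one of the minimizing splits of Lemma 3.

*Proof of Theorem 1.* Membership in PSPACE follows by evaluating the dynamic program depth first, as in [9]. For hardness we work in the token problem, which Lemma 1 permits.

The initial state is a request. By (5)–(7), every first action other than the two that assign $x_1$ is suboptimal by at least $A_0\lambda^2\varepsilon^{o(1)}\ge\varepsilon^{105D^2}$. We show that the action assigning the losing value is also suboptimal by at least $\varepsilon^{105D^2}$. Let $\pi$ be a deterministic policy that takes this action and is optimal afterwards.

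*Step 1: a comparison process.* A history is a sequence of counts. Call it *open* in slot $t\le D$ if, under $\pi$, all states up to and including slot $t$ are tame and a bundle is still present. By Lemmas 3 and 4, the coins then form a position.

Along each history, let $z_t,U_t$ be the states and actions of $\pi$. While the history is open, we define a second sequence $z_t',U_t'$ driven by the same counts, with $z_1'=z_1$.

- It treats the big tokens as $\pi$ does. Outside requests it uses or rests all coins, as $\pi$ does.
- In round $j\le n$ it sets the same $y_j$ and chooses $x_j$ by a winning strategy.
- In round $n+1$ it takes the exit split if $t<D$, and a check split if $t=D$. A check split exists because the strategy wins.

The states $z_t$ and $z_t'$ differ only by exchanging bundles for their twins. Once all bundles have been used, they are equal.

Twins are almost indistinguishable. Replacing a bundle by its twin changes a product $\prod_a(\alpha+\alpha' a)$ by $\alpha'^{\,d}$ times a number of absolute value at most $M^d$. Apply this to (2), and to the generating function $\prod_a\bigl(u+\omega_0s+ua(s-1)\bigr)$ of the count. One exchange then alters $A$ and $F$ by at most $2M^d$, and the law of the count by at most $(2M)^d$ in $\ell_1$. Both bounds are at most $\varepsilon^{120D^2}$.

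*Step 2: passing to slot $D$.* Put $\Phi_t=Q_t(z_t,U_t)-L_t(z_t')$. Then $\Phi_1$ is the suboptimality we want to bound, and $|\Phi_t|\le2$. On a history open in slot $t<D$,
$$\Phi_t\ge Q_t(z_t,U_t)-Q_t(z_t',U_t')\ge\beta\,\mathbb E[\Phi_{t+1}\mid\text{history}]-O(n)\,\varepsilon^{120D^2}.$$
Expectations and probabilities are under $\pi$. If no bundle is left in slot $t+1$, then $\Phi_{t+1}=0$.

The number of big tokens grows only when a coin or a fresh channel is found good. Each such observation has probability at most $5\varepsilon$. So tameness fails by slot $D$ with probability at most $(5kD\varepsilon)^J\le\varepsilon^{120D^2}$. Hence
$$\Phi_1\ge\beta^{D-1}\,\mathbb E[\Phi_D;\ \text{open in slot }D]-O(n^2)\,\varepsilon^{120D^2}. \tag{8}$$

*Step 3: slot $D$.* Consider a history open in slot $D$. If $\pi$ uses all coins, then $\Phi_D\ge-O(n)\varepsilon^{120D^2}$ as above.

Let $\mathcal E$ be the event that the history is open and $\pi$ rests a coin. Let $\mathcal F\subseteq\mathcal E$ be the event that slot $D$ is a request in round $n+1$ and the assignment made under $\pi$ falsifies $\varphi$. On $\mathcal E$, (6) gives
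$$\Phi_D\ge F(z_D,U_D)-F(z_D',U_D')-2\beta^2 .$$
Unless the slot is a request in round $n+1$, the two values of $F$ differ only by twin exchanges.

At such a request, the exit splits of $z_D$ and $z_D'$ differ only by twin exchanges. By (7) and Lemma 3, a check split improves on the exit split by at least $\mu_D\nu^2$, and the amount depends only on the $y_j$. Both statements hold up to the error in (7). The action $U_D'$ always obtains this improvement, while $U_D$ misses it on $\mathcal F$. So on $\mathcal E$,
$$\Phi_D\ge A_0\lambda^2\bigl(\varepsilon^{o(1)}\mathbf 1_{\mathcal F}-\lambda\varepsilon^{-1+o(1)}\bigr). \tag{9}$$

*Step 4: the two probabilities.* By Lemma 4(d), the event $\mathcal E$ requires each of the first $D-1$ counts to be at least $X-2J$. In a tame state, exactly $i$ coins or fresh channels are found good with probability at most $(5k\varepsilon)^i$. Independently, at least $X-2J-i$ big tokens are found good with probability at most
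$$k^{3J+i}p_{11}^{X-2J-i}\le p_{11}^X(2k)^{3J+i}.$$
Sum over $i$, multiply over the slots, and use $p_{11}^X\sim2^{-X}$. This gives
$$\Pr[\mathcal E]\le2^{-X(D-1)}\varepsilon^{o(1)} .$$

Since $x_1$ is losing, the universal player has a winning strategy. For $j\ge2$, its choice $y_j$ is realized by placing the $j$th request in slot $3j+y_j$. Place the last request in slot $D$, and make all other slots passes. By Lemma 4(a) and (c), this describes a history in $\mathcal F$ whose counts are all $X$ or $X+1$.

Each of these counts has conditional probability at least $2^{-X}\varepsilon$. To see this, let $X$ big tokens be good, let one further big token or fresh channel give the required outcome, and let all other sensed channels be bad. Thus
$$\Pr[\mathcal F]\ge(2^{-X}\varepsilon)^{D-1}.$$

*Step 5: conclusion.* By (5), $\beta^{D-1}2^{-X(D-1)}A_0\ge2^{-2XD}=\varepsilon^{100D^2}$. So (8) and (9) give
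$$\Phi_1\ge\varepsilon^{100D^2}\lambda^2\bigl(\varepsilon^{D-1+o(1)}-\varepsilon^{2D-1+o(1)}\bigr)-\varepsilon^{110D^2}\ge\varepsilon^{105D^2}.$$
The winning split is therefore the only optimal first action, up to the choice of fresh channels. Let channel 1 be a coin of $S_{x_1}^0$. It is sensed exactly when the winning value is $x_1=1$.

The dropped factor $u^k$ exceeds $1/2$. Changing an initial belief by $e$ changes the value of any policy by at most $2|e|$. So the conclusion survives rounding the coin beliefs to rationals within $\varepsilon^{200D^2}$, and the instance can be built in polynomial time. The slots after $T$ contribute at most $2\beta^T\le\varepsilon^{200D^2}$, so the same instance works for (P2).

Finally, up to relabeling, each of the two candidate actions has $k+1$ possible next belief vectors. The optimal values at these vectors determine which action is better. This proves the last assertion. ∎

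### B. Special case: two slots and a fixed channel model

The small values of $\beta$ and $p_{01}$ are not needed for NP-hardness.

**Theorem 2.** Fix $m=1$, $T=2$, $p_{01}=1/4$, $p_{11}=11/12$ and a rational $\beta\in(0,1]$. Given $k$ and rational initial beliefs in $[p_{01},p_{11}]$, finding an optimal first action is NP-hard.

*Proof.* The model is balanced, with $\delta=2/3$, $\varepsilon=1/3$ and $\Theta=\beta2^{-k}/3$. Take a Partition instance [14] with positive integers $w_1,\dots,w_n$ of sum $w$. Let $\lambda=c/w^3$ for a small constant $c$, and create coins of masses $\lambda w_i$. Let $k=\lceil C(n+\log w)\rceil$ for a large constant $C$, and supply $2k$ fresh channels.

A used token multiplies $B/A$ by $r(a)=(1-a/3)/(1-a)$. We have $r(2/3)=7/3$, and $r^2$ maps $[1/3,2/3]$ onto $[16/9,49/9]$. So we can choose an integer $X$ and a rational $a^*\in[1/3,2/3]$ with
$$\Theta\,(7/3)^Xr(a^*)^2=1-\theta,\qquad|\theta|\le\lambda/10 .$$
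The big tokens are $X$ of mass $2/3$ and two of mass $a^*$. Here $X\le0.82k+O(1)$, so there are fewer than $k$ tokens in all. Let $A_0\ge3^{-X-2}$ be the product of $1-a$ over the big tokens.

If a big token $a$ is rested, then $B_{-a}\le\frac45A_{-a}$ and $A_{-a}\ge A_0$. By (3), using it lowers $F$ by at least $A_0/15$. Hence a minimizer of $F$ rests only coins.

The true loss is always at least $F$. If only coins are rested, it exceeds $F$ by at most $3^{n-k}$, because more than $k$ tokens can arise only when the count exceeds $k-n$. For large $C$ this excess is below $A_0\lambda^2/100$.

An optimal action therefore uses all big tokens and minimizes $F$ to within $A_0\lambda^2/100$. The error in Lemma 2 is $O(c)\lambda^2$, and $\Delta$ is an integer multiple of $\lambda$. So the optimal action has $\Delta=0$ whenever an equal partition exists. ∎

## IV. Stationary Initial Beliefs, $1\le m\le k$

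### A. Optimality of myopic sensing

In this section all initial beliefs equal $\omega_0$, and the channel model need not be balanced. For $0\le i<k$, let $Y_i=\mathrm{Bin}(i,p_{11})+\mathrm{Bin}(k-1-i,\omega_0)$. All binomial summands are independent. Set $g_0=0$ and
$$g_h(i)=\begin{cases}\rho\,\mathbb E\bigl[\mathbf 1\{Y_i<m\}+\beta g_{h-1}(Y_i)\bigr],& i<k,\\[2pt] \beta\delta\,\mathbb E\,g_{h-1}\bigl(\mathrm{Bin}(k,p_{11})+\mathrm{Bin}(i-k,\delta)\bigr),& i\ge k.\end{cases} \tag{10}$$
By induction, $g_h$ is nondecreasing in $h$ and $0\le g_h\le\rho\overline{\mathcal R}/(1-\beta\rho)$. The values at $i\le k$ form a closed recursion, so their limits $g_\infty(i)$ solve $k+1$ linear equations. The optimality condition is
$$\beta\omega_0\,\mathbb E\,g_h(Y_{k-1}+1)\le u\,\underline{\mathcal R}. \tag{11}$$

**Theorem 3.** Let all initial beliefs equal $\omega_0$.

1. If $T\ge2$ and $N\ge kT$, the myopic policy is optimal for (P1) if and only if (11) holds at $h=T-2$.
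2. For (P2), and for (P3) with $\beta=1$, consider (11) at $h=\infty$. If it holds, the myopic policy is within $k\delta^{\lfloor N/k\rfloor}/(1-\delta)$ of optimal for (P3), and within $(1-\beta)^{-1}$ times this for (P2). If it fails, the gap is bounded below by a positive constant for all large $N$.

The proof gives the user extra information. Regard a token of mass $a$ as *alive* with probability $a$, independently of the others. A sensed live token is good, and a dead token behaves like a fresh channel. A rested live token stays alive with probability $\delta$. This reproduces the token problem.

In the *informed problem*, the user learns at the end of each slot which rested tokens were alive. All remaining tokens then have mass $\delta$, so the state is their number $i$. Using $j\le\min(i,k)$ of them gives
$$G=\mathrm{Bin}(j,p_{11})+\mathrm{Bin}(k-j,\omega_0),\qquad \text{next state}=G+\mathrm{Bin}(i-j,\delta).$$
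Let $W_h(i)$ be the reward of the *greedy rule* $j=\min(i,k)$ with $h$ slots to go.

**Lemma 5.** We have $W_h(i+1)-W_h(i)=g_h(i)$. With $h$ slots to go and greedy continuation, using $j+1$ tokens instead of $j$ changes the reward by
$$\delta\bigl[u\Pr[Y_j<m]-\beta\omega_0\,\mathbb E\,g_{h-1}(Y_j+Z+1)\bigr],\qquad Z\sim\mathrm{Bin}(i-j-1,\delta). \tag{12}$$
If (11) holds at $h-1$, the greedy rule is optimal in the informed problem with $h$ slots to go.

*Proof of Theorem 3.* *Part 1.* From state 0 the greedy rule never rests a token. For $N\ge kT$ it coincides with the myopic policy, which therefore earns $W_T(0)$. The first slot offers no choice. So if (11) holds at $T-2$, Lemmas 1 and 5 show that no policy earns more than $W_T(0)$, for any $N$.

Suppose that (11) fails at $T-2$. With probability $\omega_0^k$, all channels sensed in slot 1 are good. In that case rest one of them in slot 2. Afterwards keep all good channels, and use the rested token as soon as a sensor is free.

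This deviation needs no extra information, because using a dead token is the same as sensing a fresh channel. Its conditional gain is the negative of (12) at $i=k$, $j=k-1$, $h=T-1$. That gain is positive.

*Part 2.* Let $s=\lfloor N/k\rfloor$. At least $k$ channels were not sensed in the previous $s-1$ slots. So the myopic policy replaces each bad channel by one with belief in $[\omega_0(1-\delta^s),\omega_0]$.

Drive each sensor by the same uniform random variables as its counterpart under the greedy rule. The real sensor is never better. The probability $e_t$ that the two differ satisfies $e_{t+1}\le\delta e_t+\delta^s$. Thus in each slot the myopic policy earns at most the greedy reward, and falls short of it by at most $k\delta^s/(1-\delta)$.

If (11) holds at $\infty$, it holds at every $h$. Then $W_T(0)$ is an upper bound for all $T$ and $N$, which proves the stated bounds.

Suppose that (11) fails at $\infty$. Then the conditional gain of the deviation is at least some $c>0$ whenever enough slots remain. For (P2), choose $T$ so large that the discounted tail is below $\beta\omega_0^kc/2$. The gap is then at least $\beta\omega_0^kc/2$ for all $N\ge kT$.

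For (P3), divide time in the token problem into blocks of $\ell$ slots. Deviate at the start of a block if the previous count was $k$, which has probability at least $\omega_0^k$. Discard the rested token if it is still unused at the end of the block. By Lemma 5, discarding costs at most $\delta^\ell\rho/(1-\rho)$, which is below $c/2$ for large $\ell$.

Telescoping $W$ over the blocks gives a $T$-slot policy that earns at least $W_T(0)+c'T-O(1)$, with $c'>0$. Fix a large $T$. For $N\ge kT$, restart this policy every $T$ slots, forgetting the past. By stationarity, every run has the same expected reward. The resulting average exceeds the greedy average, and hence the myopic average, by at least $c'/2$. ∎

### B. Special cases

**Case 1: the conditions in (1), and $m=k$.** The bound on $g_h$ shows that (11) holds whenever
$$\frac{\beta\delta\omega_0}{1-\beta\rho}\le\frac{\underline{\mathcal R}}{\overline{\mathcal R}} .$$
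The left side is at most $\beta\delta$. So each condition in (1) implies (11), and (11) always holds for $m=k$.

**Case 2: $(k,m)=(2,1)$.** The most demanding case is $\beta=1$, $h=\infty$. Solving (10) turns (11) into
$$\rho\omega_0\bigl[1+\delta p_{11}(1+\rho-\rho^2)\bigr]\le(1-\rho)(1-\rho^2)(1+\rho+\rho p_{11}).$$
Since $\omega_0\le1-\rho$ and $\delta,p_{11}\le1$, this holds if $(1+\rho)(1-\rho-\rho^2)\ge0$, that is, if
$$p_{11}-\omega_0\le\frac{\sqrt5-1}{2}.$$
Letting $\delta\to1$ with $\rho$ fixed shows that the constant is sharp. This region contains arbitrarily slow channels, whereas the second condition in (1) requires $\delta<1/2$.

**Case 3: fixed $m$ and large $k$.** Fix the channel model and $\beta$, and let $p_{10}=1-p_{11}$. From $g_1(i)\ge\rho\Pr[Y_i=0]$ for $i<k$ we get
$$\mathbb E\,g_1(Y_{k-1}+1)\ge\delta p_{10}^k\bigl[(1+\rho)^{k-1}-p_{11}^{k-1}\bigr],$$
while $\underline{\mathcal R}=O(k^{m-1}p_{10}^k)$. So for every positively correlated model and all large $k$, the myopic policy is suboptimal from a stationary start when $T\ge3$ and $N\ge kT$. Its failure is not confined to extreme parameters such as those in the numerical example of [1].

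## V. Discussion

All three theorems concern one tradeoff. Resting a promising channel and sensing a fresh one lowers the present reward, but it yields a spare channel when both are good. If (11) holds, this never pays from a stationary start. In the hard instances, the two effects nearly cancel to first order, and the second-order term is a partition problem.

Theorems 1 and 2 concern exact optimality with unbounded $k$, and the value gaps in their instances are exponentially small. They do not rule out good approximation algorithms. They do not cover fixed $k$ or (P3), and they do not show that testing myopic optimality is hard. We have not determined whether PSPACE-hardness persists for a fixed discount factor. For finite $N$ and an infinite horizon, Theorem 3 bounds the gap but does not assert exact optimality. Negatively correlated channels are not treated.

## VI. Conclusion

For identical, positively correlated channels, a round-robin rule is optimal when every good sensed channel can be used. We showed that when only one can be used, exact finite horizon optimization with general parameters and initial beliefs is PSPACE-complete. For a stationary start with $N\ge kT$, we replaced the known sufficient conditions for myopic optimality by one that is also necessary.

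## Appendix

### A. Proof of Lemma 1

The optimal value is nondecreasing in each belief, by backward induction. Fix an action. For an unsensed channel, monotonicity follows because $\tau$ is increasing. For a sensed channel, the value is affine in its belief. The slope is nonnegative, because a good outcome gives at least the reward and the next belief of a bad one. Maximizing over actions preserves monotonicity.

We may therefore raise all beliefs below $\omega_0$ to $\omega_0$ in every slot without lowering the value. Every action is then an action of the token problem, which gives the upper bound. Conversely, $kT$ fresh channels suffice to carry out any token policy. Both arguments apply with the first action fixed. ∎

### B. Proof of Lemma 2

Let $M_U$ and $q_U$ be the sum and the sum of squares of the used coin masses. For nonnegative $x_i$ with sum at most 1,
$$\prod(1-x_i)=1-\sum x_i+\tfrac12\Bigl[\bigl(\sum x_i\bigr)^2-\sum x_i^2\Bigr]+O\Bigl(\bigl(\sum x_i\bigr)^3\Bigr).$$
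For the coin factors of $B$, we have $\sum x_i=\delta M-\varepsilon M_U$. Since $\delta^2-(1-\delta)^2=\varepsilon$, we also have $\sum x_i^2=\text{const}-\varepsilon q_U$. Hence
$$\frac F{A_0}=\text{const}-M_U+\frac{M_U^2-q_U}{2}+(1-\theta)\Bigl[M_U-\delta MM_U+\frac{\varepsilon M_U^2+q_U}{2}\Bigr]+O\Bigl(\frac{M^3}{\varepsilon}\Bigr).$$
Up to $O(|\theta|M^2)$, the terms in $q_U$ cancel and the nonconstant part is $-\theta M_U+\delta(M_U^2-MM_U)$. Substitute $M_U=(M+\Delta)/2$ and complete the square. ∎

### C. Proof of Lemma 3

*Twins.* Let $P(x)=\prod_{r=1}^d(x-4^r)$. Let $S^0$ be the set of roots of $P$, and $S^1$ the set of roots of $P-1$. These are twins. Write $\sigma$ for their common sum.

We have $|P'(4^r)|\ge12^{d-1}$. For $|e|\le2/|P'(4^r)|$, the value $P(4^r+e)$ is therefore within 1% of $eP'(4^r)$. So $S^1=\{4^r+e_r\}$, where $e_rP'(4^r)\in[0.98,1.02]$ and $\sum_re_r=0$. For $2\le r<d$,
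$$\frac{|P'(4^{r+1})|}{|P'(4^r)|}=4^{r-1}\frac{1-4^{-r}}{1-4^{r-d}}\ge3.75,$$
so $|e_{r+1}|\le|e_r|/3$. Every nonempty subsum of $e_2,\dots,e_d$ thus has absolute value at least $|e_d|/2\ge\gamma:=4^{-d^2}$. By complementation, the same holds for every nonempty proper subsum of $e_1,\dots,e_d$.

Let $\alpha^b=\min S^b$. Since $\sum|e_r|<1/4$ and base-4 expansions are unique, we obtain two facts.

- **(T1)** Every subset of $S^0\cup S^1$ other than $S^0$ and $S^1$ has sum at least $\gamma$ away from $\sigma$.
- **(T2)** A subset of $S^b$ has sum at least $\gamma$ away from $\alpha^{b'}$, unless $b'=b$ and the subset is $\{\alpha^b\}$.

*Ordinary coins.* Use one real-valued digit for each variable and each clause, with place values $\Lambda,\Lambda^2,\dots$, where $\Lambda=40\sigma/\gamma$. Create the following coins.

- The bundle $S_\xi^b$ consists of the elements of $S^b$, placed in digit $\xi$.
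- The literal coin $(\xi,b)$ has $4\sigma-\alpha^b$ in digit $\xi$, and 1 in each clause satisfied by $\xi=b$.
- Each clause has two slack coins, with 1 in its digit.

For $j\le n$, the target $s_j$ has $\sigma$ in digits $y_j$ and $x_j$, and 0 elsewhere. The target $s_*$ has $4\sigma$ in every variable digit and 3 in every clause digit.

Compare a set of ordinary coins available in round $j\le n$ with $s_j$, or a set available in round $n+1$ with $s_*$. In the first case a literal coin overshoots its variable digit by more than $\sigma$. In the second case a variable digit is off by more than $\sigma$ unless exactly one of its literal coins is present.

By (T1) and (T2), each digit therefore has error zero or an error of size between $\gamma$ and $10\sigma$. The highest nonzero error dominates the lower ones. So the set either matches every digit or misses the target by at least 1.

The sets matching $s_j$ consist of one bundle of $y_j$ and one of $x_j$. A set matching $s_*$ takes, for each variable with remaining bundle $S_\xi^b$, the smallest coin of that bundle and the literal coin $(\xi,b)$. The slack coins can complete such a set exactly when $\varphi$ is satisfied.

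*Exit and check coins.* Let $H_j$ be the total weight of the ordinary coins in a position of round $j$. It does not depend on the assignment. Add two coins and a target:
$$Z_e=H_1+1+s_*,\qquad Z_c=H_1+1+H_{n+1},\qquad s_{n+1}=Z_e+H_{n+1}=Z_c+s_* .$$
Either coin overshoots $s_j$ by at least 1 when $j\le n$. The sets matching $s_{n+1}$ are $Z_e$ with all remaining ordinary coins (exit), and $Z_c$ with a set matching $s_*$ (check). All other sets miss by at least 1.

*Keys.* Let $H_j'=H_j+Z_e+Z_c$, so that $s_j\le H_j'\le H_1'$. Add the key coins
$$K_{n+2}=3H_1',\qquad K_j=\sum_{l>j}K_l+H_j'-2s_j\quad(j\le n+1).$$
Every key weighs at least $2H_1'$. A position of round $j$ contains its bundles, all literal and slack coins, $Z_e$, $Z_c$, and the keys $K_j,\dots,K_{n+2}$.

A split that uses $K_j$ has imbalance $2(\text{other used weight}-s_j)$. Call it *legal* if the other used coins match $s_j$; this excludes every later key. Legal splits and their complements have imbalance 0. All other splits have $|I|\ge1$.

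*The clock.* We now perturb some weights. Put $c_j=\frac34 8^j\nu$ and $\zeta=\frac14 2^D\nu$. Add $c_j$ to the largest coin of $S_{y_j}^0$, add $\zeta$ to $Z_c$, and add $\kappa_j$ to $K_j$, where
$$\kappa_{n+2}=0,\qquad\kappa_{n+1}=3\zeta,\qquad\kappa_j=\sum_{l>j}\kappa_l+\zeta+\sum_{j<l\le n}c_l+2c_j\quad(j\le n).$$
The additions total at most $2^{n+2+D}\nu<1/4$, and the existential bundles are unchanged.

In round $j$, let $h$ be the sum of $c_i$ over those $i<j$ with $y_i=0$.

For $j\le n$ we have $0\le h\le c_j/7$. A legal split that leaves $S_{y_j}^b$ has imbalance $(2b+1)c_j-h$, whatever the value of $x_j$. The midpoint of the two possibilities lies in $[1.39,1.5]\cdot8^j\nu$. So $b=0$ is nearer to $I^*$ when $t\le3j$, and $b=1$ is nearer when $t>3j$.

In round $n+1$ we have $0\le h\le\frac3{28}2^D\nu$. The exit imbalance is $2^{D-1}\nu+h$, and the check imbalance is $2^D\nu-h$. Their midpoint is $\frac342^D\nu$. So a check split is nearer exactly when $t=D$.

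In both cases the squared distances differ by twice the separation of the two imbalances times the distance from $I^*$ to their midpoint. This exceeds $\nu^2$. A legal split has $I\ge5\nu$, so its complement is worse by $4II^*\ge\nu^2$. Every remaining split has $|I|\ge3/4$, whereas $I^*$ and the legal imbalances are below $2\cdot4^{-D}$.

Finally, there are $O(nd)$ coins of weight $2^{O(nd^2)}$, and the roots $4^r+e_r$ can be computed by bisection. ∎

### D. Proof of Lemma 4

*The bound (6).* The state has at most $2X$ tokens, so every subset is a feasible action. The loss in the next slot is at least the product of $1-a$ over all its tokens. That value is attainable unless there are more than $k$ tokens. This requires more than $X$ good fresh channels, which has probability at most $(5k\varepsilon)^X\le\beta/2$. Later slots contribute at most $\beta^2/(1-\beta)$. This proves (6). In particular, an optimal action minimizes $F$ to within $2A_0\lambda^4$.

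*Part (a).* If a big token $a$ is rested, (4) gives $B_{-a}/A_{-a}\le\frac23+o(1)$. Also $A_{-a}\ge A_0$. By (3), using it lowers $F$ by at least $A_0/10$. Formula (7) is Lemma 2 with $\Delta=\lambda\delta^{t-1}I$.

*Parts (b) and (d).* Suppose that an optimal action uses $n_i$ and rests $h_i$ big tokens of mass $\delta^i$, for $1\le i\le D$. Let $A_1,B_1$ be the values of $A,B$ with the coins omitted. Tameness gives $A_1\ge3^{-J}A_0=A_0\varepsilon^{o(1)}$. By (4),
$$\frac{B_1}{A_1}=\Gamma\,\bigl(1+O(X\varepsilon)\bigr),\qquad \Gamma=\Bigl(\frac23\Bigr)^X\prod_i\frac{(1-2^{-i-1})^{n_i+h_i}}{(1-2^{-i})^{n_i}} .$$

Suppose $|\Gamma-1|\ge2^{-O(n^3)}$. For every coin, the change (3) then has the sign of $\Gamma-1$ and size at least $A_0\lambda\varepsilon^{o(1)}$. So the action uses all coins if $\Gamma<1$, and rests all coins if $\Gamma>1$. It remains to show that $\Gamma$ is this far from 1 outside requests.

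A used token of mass $\delta$ contributes the factor $3/2$ to $\Gamma$. Any other big token contributes at most $7/6$. Hence
$$\Gamma\le(7/6)^J(7/9)^{X-n_1}.$$
If $n_1<X-2J$, then $\Gamma<1/2$ and all coins are used. This proves (d).

If $n_1\ge X-2J$, then $|n_1-X|\le2J$ and there are at most $3J$ other big tokens. So $\Gamma$ is a ratio of integers of size $2^{O(JD)}=2^{O(n^3)}$. It is therefore far enough from 1 unless it equals 1.

To analyze equality, write $\Gamma=\prod_{i\ge1}(1-2^{-i})^{f_i}$, where $n_0=h_0=0$ and
$$f_i=n_{i-1}+h_{i-1}-n_i+X\bigl(\mathbf 1\{i=1\}-\mathbf 1\{i=2\}\bigr).$$
Then $\sum f_i=\sum h_i\ge0$. Suppose that $\Gamma=1$ and that $l$ is the largest index with $f_l\ne0$. Clearly $l\ge2$.

The Bang–Zsigmondy theorem [18] states that for every $l\ge2$ other than 6, some prime divides $2^l-1$ and no $2^i-1$ with $1\le i<l$. This forces $l=6$. The smallest big mass present is then $\delta^5$, and $f_6>0$. Comparing powers of the primes $31,5,7,3,2$ gives
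$$(f_1,\dots,f_6)=f_6\,(1,-2,-1,0,0,1).$$
The sum is negative, a contradiction.

So $\Gamma=1$ forces every $f_i$ to vanish. Then no big token is rested, $n_1=X$, and $n_i=0$ for $i\ge2$. The state is a request, which proves (b).

*Part (c).* Resting two or more big tokens is excluded as in part (a). If none is rested, then $\Gamma=3/2$ and all coins are rested. Call the resulting value $F_1$. If one is rested, then $\Gamma=3/4$ and all coins are used. Call the resulting value $F_2$. Up to $O(M^2/\varepsilon)$,
$$\frac{F_1}{A_0}=1-\delta+\frac{1-\theta}{\varepsilon}(1-\delta+\delta^2)(1-\delta M),$$
$$\frac{F_2}{A_0}=1-M+\frac{1-\theta}{\varepsilon}(1-\delta^2)\bigl(1-(1-\delta)M\bigr).$$
Thus
$$\frac{F_2-F_1}{A_0}=\theta(\delta-M)+O(M^2/\varepsilon)=\lambda\varepsilon^{o(1)}>2\lambda^4 ,$$
and only the first action can be optimal. ∎

### E. Proof of Lemma 5

For $i<k$, an extra token raises the success probability of one sensor by $\rho$. For $i\ge k$, it is rested and survives with probability $\delta$. So the differences of $W_h$ satisfy (10).

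Using one more token raises the immediate reward by $\rho\Pr[Y_j<m]$. In the next state it replaces a sum of independent Bernoulli variables with means $\omega_0$ and $\delta$ by a single one with mean $p_{11}=\omega_0+\delta-\omega_0\delta$. Both are nonzero with probability $p_{11}$, and the sum equals 2 with probability $\omega_0\delta$. This proves (12).

Now assume (11) at $h-1$. It then holds at all smaller indices. We show by induction on $h$ that the greedy rule is optimal and that $g_h(i)$ is nonincreasing in $i$. Write $g=g_{h-1}$, which is nonincreasing by the induction hypothesis, and $Y=Y_{k-1}$.

*Optimality.* Let $\psi(y)=u\mathbf 1\{y<m\}-\beta\omega_0g(y+1)$. Condition (11) says $\mathbb E\psi(Y)\ge0$. Since $g\le\rho/(1-\beta\rho)$ and $\beta\delta<1$, the function $\psi$ is positive for $y<m$. It is nonpositive for $y\ge m$.

The likelihood ratio $l(y)=\Pr[Y_j=y]/\Pr[Y=y]$ is nonincreasing in $y$. Indeed, it is a constant times $\mathbb E\,\chi^{H}$, where
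$$\chi=\frac{\omega_0(1-p_{11})}{u\,p_{11}}<1$$
and $H$ counts the elements of a uniform $y$-subset of the $k-1$ sensors that fall among $k-1-j$ specified ones. It follows that
$$\mathbb E\psi(Y_j)=\mathbb E[\psi(Y)l(Y)]\ge l(m-1)\,\mathbb E\psi(Y)\ge0 .$$
Since $g$ is nonincreasing, (12) is at least $\delta\,\mathbb E\psi(Y_j)\ge0$. So using as many tokens as possible is optimal.

*Monotonicity.* Within each of the two ranges in (10), $g_h$ is nonincreasing by stochastic monotonicity. At the junction, (11) and $p_{11}\ge\omega_0$ give
$$g_h(k-1)\ge\beta\delta\,\mathbb E\bigl[\omega_0g(Y+1)+u\,g(Y)\bigr]\ge\beta\delta\,\mathbb E\bigl[p_{11}g(Y+1)+(1-p_{11})g(Y)\bigr]=g_h(k).$$
This completes the induction. ∎
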